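\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\wbar}{\overline{w}}
\newcommand{\what}{\widehat{w}}
\newcommand{\hhat}{\widehat{h}}
\newcommand{\Var}{\mathrm{Var}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Minimax Transfer Regret of\\ Meta-learning from Linear Bandit Logs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much a learner can gain on a new stochastic linear bandit task from the logs of $N$ earlier tasks drawn from the same distribution. Cella, Lazaric and Pontil (2020) proposed to regularize towards an estimate of the mean task, and asked for an estimator that is free of both bias and persistent variance. We show that none exists, and we determine the minimax transfer regret. Let $\sigma^2$ be the task variance, $d$ the dimension and $T$ the horizon, and let the design matrix of each log have eigenvalues in $[\nu,\kappa\nu]$. Up to a logarithmic factor, the minimax transfer regret is the smaller of $d\sqrt T$ and
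\[
\min\big\{\sigma T\sqrt{\kappa},\ \sigma^{2/3}T^{7/6}\nu^{-1/3}\big\}+T\sqrt{d/(N\nu)}.
\]
The first term does not decrease with $N$, and it is sharp up to absolute constants. To attain it we run stochastic gradient descent backwards through each log. This confines the largest errors to a few computable directions, which are then learned on the new task.
\end{abstract}

\section{Introduction}

In a linear bandit, a learner repeatedly picks a feature vector and observes a noisy linear function of it \citep{OFUL,LS}. Learning a $d$-dimensional task from scratch costs regret of order $d\sqrt T$ over $T$ rounds. A recommender system faces one such task for each user, and it holds the logs of many earlier users. If users are similar, these logs ought to reduce the cost of serving a new one.

\citet{CLP} formalized this as a learning-to-learn (LTL) problem. Tasks are drawn from an unknown distribution with mean $\wbar$ and small variance, and the OFUL algorithm is regularized towards a bias vector. An Oracle that uses $\wbar$ as its bias can do much better than independent task learning (ITL). They analyzed two estimators of $\wbar$, in terms of the eigenvalues of the logged design matrices. The first averages per-task regressions, and its error bound has a variance term that does not decay with the number of tasks. The second pools all the data, and its error bound multiplies the spread of the tasks by a \emph{misalignment} factor. They left open whether some estimator avoids both defects. Behind this lies a more basic question, which we answer here: how close can any meta-learner come to the Oracle by using the logs?

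\vspace{.2truecm}
\noindent{\bf Previous Work.} Biased regularization was developed for supervised tasks \citep{EP,Denevi}. For bandits, later guarantees whose overhead per task vanishes rely on parametric environments, typically Gaussian \citep{Kveton,Basu,Simchowitz,Peleg}. They often rely on dedicated exploration as well. For instance, \citet{Peleg} estimate the mean from non-adaptive rounds only. Another line of work assumes a shared subspace and controls how the earlier tasks are played \citep{Duong}. We make no parametric assumption and take the logs as given.

Adaptive data collection is known to bias sample means \citep{Nie} and to make estimation from a single log harder \citep{LaiWei,Lin}. The closest negative results are in econometrics. \citet{Chamberlain} showed that the mean of random coefficients in a panel can be unidentified when regressors react to past outcomes, and \citet{Lee} studies the resulting identified sets. That identification can fail is therefore known. Our concern is the worst-case size of the failure, the number of directions it can occupy, and its cost in regret.

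Our estimator combines known devices. Its weights are, up to normalization, the decorrelating weights of \citet{Deshpande}. Reversing time to obtain martingale noise is the idea of reverse experience replay \citep{Kowshik}, and its fixed-point form is that of Reptile \citep{Nichol}. The analysis uses Matsaev's inequality for triangular truncation \citep[see][]{GK}. Triangular truncation was applied to Kaczmarz iterations by \citet{OZ}. Matrix regularizers for bandits appear in \citet{Valko}, and directional bounds on the bias of offline data in \citet{Han}.

\vspace{.2truecm}
\noindent{\bf Contributions.} Our main result, Theorem~\ref{th:main}, gives the minimax transfer regret as a function of all the parameters of the problem. It rests on three steps. First, in Section~\ref{sec:oful} we give a biased OFUL that does not need to know the distance between its bias and the task. Second, in Sections~\ref{sec:pool} and~\ref{sec:back} we analyze two estimators of the bias. The main new fact is that, for every $k$, the logs reveal $k$ directions outside of which misalignment is reduced by a factor $\sqrt k$ from its worst case. Third, in Section~\ref{sec:lower} we construct exponentially many environments whose logs have exactly the same law. They give the matching lower bound and a negative answer to the question of \citet{CLP}.

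\section{Learning Foundations}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\norm{x}_A^2=x^\top Ax$. We write $s_1(A)\ge s_2(A)\ge\cdots$ for singular values and, for symmetric $A$, $\lambda_1(A)\le\lambda_2(A)\le\cdots$ for eigenvalues.

\subsection{Linear Stochastic Bandits}

A task is a vector $w\in\mathbb R^d$. In round $t\le T$ the learner receives a finite nonempty subset $\D_t$ of the unit ball, picks $x_t\in\D_t$ and observes $y_t=x_t^\top w+\eta_t$. Its regret is
\[
R(T,w)=\sum_{t=1}^T\max_{x\in\D_t}(x-x_t)^\top w .
\]
We use the model of \citet{OFUL}. Decision sets may depend on the task and on the past. Conditionally on the tasks, the past and $x_t$, the noise is $1$-sub-Gaussian, that is, $\E[e^{\theta\eta_t}\mid\cdot\,]\le e^{\theta^2/2}$ for all $\theta$.

\begin{lemma}[\citealp{OFUL}, Theorem 1]\label{lem:sn}
Let each vector $z_t$ be determined before $\eta_t$, and let $Q_0\succ0$ be determined at the start. Put $S_t=\sum_{s\le t}z_s\eta_s$ and $Q_t=Q_0+\sum_{s\le t}z_sz_s^\top$. With probability at least $1-\delta$, for all $t$,
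\[
\norm{S_t}^2_{Q_t^{-1}}\le\log\det(Q_tQ_0^{-1})+2\log(1/\delta).
\]
In particular, if the log-determinant never exceeds a number $D$, then $\E\max_t\norm{S_t}^2_{Q_t^{-1}}\le D+2$.
\end{lemma}

\subsection{LTL from Logs}

Tasks $w_1,\dots,w_N$ are drawn independently from an \emph{environment} $\rho$ with mean $\wbar$. They are played one after another, by an arbitrary and unknown method. The log of task $j$ is $(x_{j,t},y_{j,t})_{t\le T}$, and its design matrix is $V_j=\sum_tx_{j,t}x_{j,t}^\top$. A \emph{meta-learner} reads the logs and then plays a fresh task $w\sim\rho$ with arbitrary decision sets. Its \emph{transfer regret} is $\R(T,\rho)=\E R(T,w)$, where the expectation includes the logs. Let $\Var_h=\E_{w\sim\rho}\norm{w-h}^2$.

\begin{assumption}[Low Variance]\label{as:var}
The environment is supported in the unit ball, and $\Var_{\wbar}\le\sigma^2\le1$.
\end{assumption}

\begin{assumption}[Informative Logs]\label{as:log}
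Almost surely $\nu I\preceq V_j\preceq\kappa\nu I$ for all $j$, where $\nu>0$ and $1\le\kappa\le T/\nu$.
\end{assumption}

Assumption~\ref{as:log} implies $d\le T$ and $\nu\le T/d$. Its upper bound is automatic when $\kappa=T/\nu$. Let $\R_N^*$ be the infimum over meta-learners of the supremum of $\R(T,\rho)$ over all instances that satisfy both assumptions. The meta-learner knows $\sigma$, $\nu$ and $\kappa$. Define
\[
\zeta=\frac{\sigma T}{\sqrt\nu},\qquad
\Psi=\min\big\{\sigma T\sqrt\kappa,\ \zeta^{2/3}\sqrt T\big\},\qquad
\ell=\log\frac{2T^2}{\nu}.
\]

\begin{theorem}[Minimax Transfer Regret]\label{th:main}
For every $N\ge1$,
\[
\R_N^*\le C\min\Big\{\Psi+T\sqrt{\frac{d\ell}{N\nu}},\ d\ell\sqrt T\Big\}.
\]
If in addition
\begin{equation}\label{eq:range}
d\ge2,\qquad T\ge d^2,\qquad \nu\le\frac{T}{16d},\qquad\kappa\ge8,
\end{equation}
then, even when the noise is i.i.d.\ standard Gaussian,
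\[
\R_N^*\ge c\min\Big\{\Psi+T\sqrt{\frac{d}{N\nu}},\ d\sqrt T\Big\}.
\]
\end{theorem}

Thus, whenever \eqref{eq:range} holds and $\Psi\le d\sqrt T$, the minimax transfer regret for large $N$ is $\Psi$ up to absolute constants. Unlimited logs improve on the ITL rate $d\sqrt T$ exactly when
\[
\sigma\ll\max\big\{d/\sqrt{\kappa T},\ d^{3/2}\sqrt\nu/T\big\}.
\]
By comparison, an Oracle that plays greedily with respect to $\wbar$ has regret at most $2\sigma T$. For $\nu=1$, $\kappa=T$ and $\sigma=d^{3/2}/T$, this is $2d^{3/2}$, whereas every meta-learner pays $cd\sqrt T$ however many logs it has.

\section{Biased OFUL with a Matrix Regularizer}\label{sec:oful}

We first describe how the new task is played. Given a bias $h$, a matrix $M\succeq I$ and $\beta>0$, let
\[
U_t=M+\sum_{s\le t}x_sx_s^\top,\qquad
\what_t=h+U_t^{-1}\sum_{s\le t}x_s(y_s-x_s^\top h),
\]
and select
\begin{equation}\label{eq:rule}
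x_t\in\arg\max_{x\in\D_t}\Big\{x^\top\what_{t-1}+\beta\norm{x}^2_{U_{t-1}^{-1}}\Big\}.
\end{equation}
The algorithm analyzed by \citet{CLP} has $M=\lambda I$ and a confidence radius that depends on $\norm{w-h}$. Because the bonus in \eqref{eq:rule} is squared, a bound on the mean square distance is enough.

\begin{lemma}[Regret with a Given Bias]\label{lem:oful}
Let $h$ and $M\succeq I$ be functions of the logs. Let $b$ and $D>0$ be numbers such that $\E\norm{w-h}_M^2\le b$ and, almost surely, $\log\det(I+M^{-1}V)\le D$ for all $V\succeq0$ with $\tr V\le T$. Then rule \eqref{eq:rule} with $\beta=\frac12\sqrt{T(D+2+b)/D}$ satisfies
\[
\R(T,\rho)\le4\sqrt{TD(D+2+b)}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:oful}. The choice $h=0$, $M=I$, $b=1$ and $D=d\log(1+T/d)$ is ITL, and gives the bound $Cd\ell\sqrt T$ of Theorem~\ref{th:main}.

\section{A Pooled Solution}\label{sec:pool}

When the logs are well conditioned or the variance is very small, pooling is optimal. Let $\widetilde V=\sum_jV_j$ and $\hhat=\widetilde V^{-1}\sum_{j,t}x_{j,t}y_{j,t}$. This is the second estimator of \citet{CLP} without the ridge penalty.

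\begin{theorem}[Pooled Regression]\label{th:pool}
We have $\E\norm{\hhat-\wbar}^2\le2\kappa\sigma^2+Cd\ell/(N\nu)$. Playing greedily with respect to $\hhat$ gives
\[
\R(T,\rho)\le C\sigma T\sqrt\kappa+CT\sqrt{d\ell/(N\nu)}.
\]
\end{theorem}

\begin{proof}
Let $e=\hhat-\wbar$ and $S=\sum_{j,t}x_{j,t}\eta_{j,t}$. Then $\widetilde Ve=\sum_jV_j(w_j-\wbar)+S$. Multiplying by $e^\top$ and applying Cauchy--Schwarz gives
\[
\sqrt{N\nu}\,\norm e\le\norm e_{\widetilde V}\le\Big(\kappa\nu\sum_j\norm{w_j-\wbar}^2\Big)^{1/2}+\norm S_{\widetilde V^{-1}}.
\]
Since $\widetilde V+N\nu I\preceq2\widetilde V$, Lemma~\ref{lem:sn} with $Q_0=N\nu I$ gives $\E\norm S^2_{\widetilde V^{-1}}\le2d\log(1+\kappa)+4$. This proves the first claim. The greedy arm has regret at most $2\norm{w-\hhat}$ in each round, which proves the second.
\end{proof}

\section{A Backward Solution}\label{sec:back}

Pooling may amplify the task variance by a factor as large as $T/\nu$. Section~\ref{sec:lower} shows that this can happen to every estimator. We now show that it need not happen in many directions at once.

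\subsection{Gradient Descent in Reverse Time}

Fix an integer $1\le k\le T$ and the step size $\alpha=k/T$. Consider one log, and drop the index $j$. Starting from $u=h$, apply the update $u\leftarrow u+\alpha x_t(y_t-x_t^\top u)$ in the order $t=T,T-1,\dots,1$. To express the result, define
\begin{equation}\label{eq:rec}
\Pi_0=I,\qquad z_t=\Pi_{t-1}x_t,\qquad \Pi_t=\Pi_{t-1}(I-\alpha x_tx_t^\top)=\Pi_{t-1}-\alpha z_tx_t^\top .
\end{equation}
The backward pass maps $h$ to $h-Bh+g$, where
\begin{equation}\label{eq:Bg}
B=I-\Pi_T=\alpha\sum_tz_tx_t^\top,\qquad
g=\alpha\sum_tz_ty_t=Bw+\alpha\sum_tz_t\eta_t .
\end{equation}
The weight $z_t$ depends only on $x_1,\dots,x_t$, so the noise in $g$ is a martingale. In a forward pass, the weight of $\eta_t$ would depend on later arms.

Algorithm~\ref{alg} takes as its bias the point that is fixed by the average of the $N$ backward passes. It also builds a matrix $H$ that records how reliable this bias is in each direction. Computing $\widetilde h$ and $H$ takes $O(NTd^2)$ operations.

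\begin{algorithm}[t]
\caption{Backward Meta-Algorithm}\label{alg}
\begin{algorithmic}[1]
\REQUIRE the $N$ logs, $\nu$, $\beta$, and $\alpha=k/T$
\STATE COMPUTE $B_j$ and $g_j$ for each log by \eqref{eq:rec} and \eqref{eq:Bg}
\STATE SET $\widetilde h=(\sum_jB_j)^{-1}\sum_jg_j$ and $H=\frac1N\sum_j(B_j+B_j^\top)$
\STATE SET $\hhat=\arg\min_{\norm h\le1}\norm{h-\widetilde h}_H$
\STATE PLAY the new task by \eqref{eq:rule}, with bias $\hhat$ and $M=I+H/(\alpha^2\nu)$
\end{algorithmic}
\end{algorithm}

\subsection{Confining the Misalignment}

The next three lemmas are deterministic. Let $X$ and $Z$ be the $T\times d$ matrices with rows $x_t^\top$ and $z_t^\top$.

\begin{lemma}[Energy]\label{lem:energy}
We have $\norm{z_t}\le1$ and $BB^\top+\alpha Z^\top Z\preceq B+B^\top\preceq4I$.
\end{lemma}

\begin{proof}
Each $\Pi_t$ is a product of contractions, which gives $\norm{z_t}\le1$ and $\norm B\le2$. By \eqref{eq:rec},
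\[
\Pi_{t-1}\Pi_{t-1}^\top-\Pi_t\Pi_t^\top=\alpha(2-\alpha\norm{x_t}^2)z_tz_t^\top\succeq\alpha z_tz_t^\top .
\]
Sum over $t$ and use $I-\Pi_T\Pi_T^\top=B+B^\top-BB^\top$.
\end{proof}

We need $Z^\top Z$ to inherit the lower bound $X^\top X\succeq\nu I$. This can fail in some directions, and the following finite-dimensional form of Matsaev's inequality limits their number. We include a proof.

\begin{lemma}[Triangular Truncation]\label{lem:tri}
Let $K$ be the strictly lower triangular part of $G=XX^\top$. Then $s_p(I+\alpha K)\le1+4k/p$ for all $p\le T$.
\end{lemma}

\begin{proof}
Let $J=K-K^\top$, so that $G+J=2K+\diag(G)$ is triangular. If $A+A^\top\succ0$, then $\det A>0$ and $v^\top A^{-1}v\ge0$ for every $v$. Hence $\det(A+vv^\top)=(1+v^\top A^{-1}v)\det A\ge\det A$. Starting from $A=I+\theta J$ with $\theta>0$, and adding $\theta G$ one rank-one term at a time, we obtain
\[
\prod_{i}\big(1+\theta^2s_i(J)^2\big)^{1/2}=\det(I+\theta J)\le\det\big(I+\theta(G+J)\big)=\prod_t(1+\theta\norm{x_t}^2)\le e^{\theta T}.
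\]
If $s_i(J)>0$, the choice $\theta=1/s_i(J)$ gives $2^{i/2}\le e^{T/s_i(J)}$. Thus $s_i(J)\le3T/i$. Also $s_i(G)\le T/i$, because $G\succeq0$ and $\tr G\le T$. With $i=\lceil p/2\rceil$, Weyl's inequality gives $s_p(G+J)\le s_i(G)+s_i(J)\le8T/p$. Finally,
\[
I+\alpha K=\big(I-\tfrac\alpha2\diag(G)\big)+\tfrac\alpha2(G+J),
\]
and the first summand has norm at most one.
\end{proof}

\begin{lemma}[Information in Every Subspace]\label{lem:sub}
Suppose that $X^\top X\succeq\nu I$. For every $d\times r$ matrix $P$ with orthonormal columns,
\[
\frac1r\tr(P^\top Z^\top ZP)\ge\frac{\nu}{162}\min\{1,r/k\}^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:rec}, $x_t=z_t+\alpha\sum_{s<t}(x_t^\top x_s)z_s$, that is, $X=(I+\alpha K)Z$. Let $p=\lceil r/2\rceil$ and $q=r-p+1$. Both are at least $r/2$. The inequality $s_{p+q-1}(AA')\le s_p(A)s_q(A')$ and Lemma~\ref{lem:tri} give
\[
\sqrt\nu\le s_r(XP)\le(1+8k/r)\,s_q(ZP)\le9\max\{1,k/r\}\,s_q(ZP).
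\]
The trace is at least $q\,s_q(ZP)^2$, which proves the claim.
\end{proof}

Different logs may lose information in different directions. Lemma~\ref{lem:sub} holds for all subspaces at once and is linear in $Z^\top Z$, so it survives averaging over the logs.

\begin{theorem}[Backward Estimator]\label{th:back}
In Algorithm~\ref{alg}:
\begin{itemize}
\item[{\rm(i)}] almost surely $H\preceq4I$, and $\lambda_r(H)\ge\frac{\alpha\nu}{162}\min\{1,r/k\}^2$ for all $r\le d$;
\item[{\rm(ii)}] $\E\norm{\hhat-\wbar}_H^2\le8\sigma^2+C\alpha d\ell/N$.
\end{itemize}
Consequently, the component of $\hhat-\wbar$ orthogonal to the $k-1$ lowest eigenvectors of $H$ has mean square at most $C\sigma^2T/(k\nu)+Cd\ell/(N\nu)$.
\end{theorem}

\begin{proof}
Let $Q=\sum_jZ_j^\top Z_j$. By Lemma~\ref{lem:energy},
\begin{equation}\label{eq:H}
\frac1N\sum_jB_jB_j^\top+\frac\alpha NQ\preceq H\preceq4I .
\end{equation}
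Let the columns of $P$ be the $r$ lowest eigenvectors of $Q$. Applying Lemma~\ref{lem:sub} to each log gives
\[
\lambda_r(Q)\ge\frac1r\tr(P^\top QP)\ge\frac{N\nu}{162}\min\{1,r/k\}^2 .
\]
With \eqref{eq:H} this proves (i). In particular $H\succ0$, so $\sum_jB_j$ is invertible.

For (ii), let $e=\widetilde h-\wbar$ and $S=\sum_{j,t}z_{j,t}\eta_{j,t}$. By \eqref{eq:Bg}, $\sum_jB_je=\sum_jB_j(w_j-\wbar)+\alpha S$. Multiply by $e^\top/N$, and use Cauchy--Schwarz and then \eqref{eq:H}:
\begin{align*}
\tfrac12\norm e_H^2
&\le\Big(\frac1N\sum_j\norm{B_j^\top e}^2\Big)^{1/2}\Big(\frac1N\sum_j\norm{w_j-\wbar}^2\Big)^{1/2}+\frac\alpha N\norm e_Q\norm S_{Q^{-1}}\\
&\le\norm e_H\bigg[\Big(\frac1N\sum_j\norm{w_j-\wbar}^2\Big)^{1/2}+\sqrt{\frac\alpha N}\,\norm S_{Q^{-1}}\bigg].
\end{align*}
Hence $\E\norm e_H^2\le8\sigma^2+(8\alpha/N)\,\E\norm S_{Q^{-1}}^2$. Put $Q_0=\frac{N\nu}{162k^2}I$. Then $Q+Q_0\preceq2Q$ and $\tr Q\le NT$, so Lemma~\ref{lem:sn} gives
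\[
\E\norm S^2_{Q^{-1}}\le2d\log(1+162k^2T/\nu)+4\le Cd\ell .
\]
Since $\wbar$ lies in the unit ball, the projection in step 3 does not increase the error in the norm $\norm\cdot_H$.
\end{proof}

\subsection{Transfer Regret Analysis}

The regularizer $M$ is weak in about $k$ directions. The new task learns these at cost $k\sqrt T$ and relies on the bias elsewhere.

\begin{theorem}[Transfer Regret Bound]\label{th:regret}
For every integer $1\le k\le T$, Algorithm~\ref{alg}, with $\beta$ chosen as in Lemma~\ref{lem:oful}, satisfies
\[
\R(T,\rho)\le C\sqrt T\Big(k+\frac\zeta{\sqrt k}\Big)+CT\sqrt{\frac{d\ell}{N\nu}} .
\]
\end{theorem}

\begin{proof}
Let $V\succeq0$ have trace at most $T$, and let $v_1,\dots,v_d$ be its diagonal entries in the eigenbasis of $M$. By Theorem~\ref{th:back}(i), $\lambda_r(M)\ge\frac{T}{162k}\min\{1,r/k\}^2$. Hadamard's inequality gives
\[
\log\det(I+M^{-1}V)\le\sum_r\log\Big(1+\frac{v_r}{\lambda_r(M)}\Big)
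\le\sum_r\Big(2\log\max\{1,k/r\}+\frac{162k\,v_r}{T}\Big)\le164k ,
\]
where we used $k^k/k!\le e^k$. So we may take $D=164k$. Next, $\norm{w-\hhat}\le2$ and $H\preceq4I$, so by Theorem~\ref{th:back}(ii),
\[
\E\norm{w-\hhat}_M^2\le4+\frac{8\sigma^2+2\,\E\norm{\hhat-\wbar}_H^2}{\alpha^2\nu}
\le C\Big(1+\frac{\zeta^2}{k^2}+\frac{Td\ell}{kN\nu}\Big)=:b .
\]
Lemma~\ref{lem:oful} completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}]
ITL gives $Cd\ell\sqrt T$, and Theorem~\ref{th:pool} covers the first term of $\Psi$. If $\zeta\le1$ that term is the smaller one, because $\sigma T\sqrt\kappa\le\zeta\sqrt T$. If $1<\zeta^{2/3}\le T$, Theorem~\ref{th:regret} with $k=\lceil\zeta^{2/3}\rceil$ covers the second term. If $\zeta^{2/3}>T$, the trivial bound $2T$ covers it.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Environments with Identical Logs}

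The idea is to pair each task, partway through its log, with a task from another environment that is equally compatible with the rewards so far. The log then continues with an arm on which the two tasks agree. We arrange for this arm always to point in a new direction, so that every log satisfies Assumption~\ref{as:log}.

A \emph{batch of size $m$} on a unit vector $x$ consists of $\lceil m\rceil$ pulls of $\sqrt{m/\lceil m\rceil}\,x$. It adds $mxx^\top$ to the design matrix.

\begin{theorem}[Identical Logs]\label{th:twins}
Assume \eqref{eq:range} and $\sigma>0$. Let $1\le k\le d/2$ be an integer, and let $\Delta>0$ satisfy
\begin{equation}\label{eq:Delta}
k\Delta^2\le\frac1{384}\min\Big\{\kappa\sigma^2,\ \frac{\sigma^2T}{k\nu},\ \frac k\nu,\ 1\Big\}.
\end{equation}
There are environments $\rho_\omega$, $\omega\in\{\pm1\}^k$, and logs with i.i.d.\ standard Gaussian noise, such that:
\begin{itemize}
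\item[{\rm(i)}] Assumptions~\ref{as:var} and~\ref{as:log} hold;
\item[{\rm(ii)}] for every $N$, the joint law of the logs does not depend on $\omega$;
\item[{\rm(iii)}] under $\rho_\omega$, coordinate $2i$ of the task is $\omega_i\Delta\chi_i$ for $i\le k$, where the law of $\chi\in\{0,1\}^k$ does not depend on $\omega$ and $\E\chi_i\ge1/3$.
\end{itemize}
\end{theorem}

\begin{proof}
Set
\[
m=\min\Big\{\frac{\kappa\nu}2,\frac T{8k}\Big\},\qquad
a^2=\min\Big\{\frac{\sigma^2}{3k},\frac1{4m}\Big\},\qquad L=\lceil2\Delta/a\rceil .
\]
By \eqref{eq:range} and \eqref{eq:Delta},
\begin{equation}\label{eq:cons}
m\ge4\nu,\qquad\Delta^2\le\frac{ma^2}{16\nu},\qquad\sqrt k\,\Delta\le\frac18 .
\end{equation}
Split the first $2k$ coordinates into $k$ consecutive pairs, and set the other coordinates of the task to zero. The pairs are generated and logged independently. We describe one pair, and write $\omega\in\{\pm1\}$ for its sign.

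\emph{The environment.} Draw $\xi\in\{-L,\dots,L\}$ with $\Pr(\xi=n)\propto e^{-n^2/2}$. The two coordinates of the task are $\phi_\omega(\xi)$, where
\[
\phi_\omega(n)=\big(an,\ \omega\Delta\,\mathbf 1\{|n|<L\}\big).
\]
The normalizing sum lies in $[2,3]$, so $\Pr(|\xi|<L)\ge1/3$. This gives (iii). Since $\sum_{n\in\mathbb Z}n^2e^{-n^2/2}\le3$, the first coordinate has variance at most $3a^2/2$. The second has variance at most
\[
\Delta^2\Pr(|\xi|=L)\le\Delta^2e^{-L^2/2}\le2\Delta^2/L^2\le a^2/2 .
\]
The total variance is therefore at most $2ka^2\le\sigma^2$. Since $aL\le2\Delta+a$, the task has norm at most $\sqrt k(3\Delta+a)\le3/8+1/\sqrt3<1$.

\emph{The log.} First play a batch of size $m$ on $e_1$. The joint law of $\xi$ and these rewards does not depend on $\omega$. Given the rewards, $\xi$ has law $q_n\propto\exp(\theta n-\tau n^2)$, where $\theta$ depends on the rewards and $\tau=(1+ma^2)/2\le5/8<\log2$. For $|n|<L$,
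\[
q_{n-1}+q_{n+1}\ge2\sqrt{q_{n-1}q_{n+1}}=2e^{-\tau}q_n\ge q_n,
\]
and so $q_n\le1/2$.

Partition a circle of circumference one into consecutive half-open arcs of lengths $q_{-L},\dots,q_L$. Draw a uniform point of the arc labelled $\xi$, and let $\xi'$ be the label of its antipode. Given the first batch, the point is uniform on the circle, so $(\xi,\xi')$ and $(\xi',\xi)$ have the same conditional law. Moreover $\xi'=\xi$ requires $q_\xi>1/2$, and hence $|\xi|=L$.

Let $u=\phi_\omega(\xi)$ and $u'=\phi_{-\omega}(\xi')$. If $\xi\ne\xi'$, let $x$ be the unit vector orthogonal to $u-u'$ with positive second coordinate. If $\xi=\xi'$, then $u=u'$, and we let $x=e_2$. Now play a batch of size $m$ on $x$.

\emph{Equality of the laws.} The arm $x$ and the value $x^\top u=x^\top u'$ are functions of the unordered pair $\{u,u'\}$. For $\omega=1$ this pair is $\{\phi_1(\xi),\phi_{-1}(\xi')\}$, and for $\omega=-1$ it is $\{\phi_1(\xi'),\phi_{-1}(\xi)\}$. The two have the same law given the first batch. So the two batches have the same joint law for both signs. Generating the $N$ logs independently gives (ii).

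\emph{The design matrix.} The pair contributes $m(e_1e_1^\top+xx^\top)$, with eigenvalues $m(1\pm|x_1|)$. The larger is at most $2m\le\kappa\nu$. If $\xi\ne\xi'$, the first coordinates of $u$ and $u'$ differ by at least $a$, and the second by at most $2\Delta$. In all cases, therefore, $x_2^2\ge a^2/(a^2+4\Delta^2)$. By \eqref{eq:cons}, $1+4\Delta^2/a^2\le m/(2\nu)$, so
\[
m(1-|x_1|)\ge\frac{mx_2^2}{2}\ge\frac{m}{2(1+4\Delta^2/a^2)}\ge\nu .
\]
Finally, play a batch of size $\nu$ on each of the other $d-2k$ coordinates. In total we have used at most $2km+d\nu+d\le T/4+T/16+T/2<T$ rounds. Pull the zero vector in the remaining ones.
\end{proof}

These arms can be offered as singleton decision sets, so the construction applies whichever algorithm played the earlier tasks.

\subsection{Transfer Regret}

We use the standard hypercube argument \citep[Chapter 24]{LS} in the following form, proved in Appendix~\ref{app:cube}.

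\begin{lemma}[Hypercube]\label{lem:cube}
Consider instances indexed by $\omega\in\{\pm1\}^k$, in which $k$ fixed coordinates of the new task equal $\omega_i\Delta\chi_i$, with $\chi$ as in Theorem~\ref{th:twins}(iii). Suppose that $\Delta^2\le k/(8T)$, and that flipping one sign changes the law of the logs by at most $1/4$ in Kullback--Leibler divergence. Then there is a fixed decision set on which, with standard Gaussian noise, every meta-learner has transfer regret at least $T\sqrt k\,\Delta/6$ for some $\omega$.
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}]
It suffices to treat the two summands separately.

For $\Psi$ we may assume $\sigma>0$. Apply Theorem~\ref{th:twins} and Lemma~\ref{lem:cube} with the largest $\Delta$ that both allow. Since $\nu\le T/k$ and $k^2\le T$, the last two entries of the minimum in \eqref{eq:Delta} are at least $k^2/T$. Therefore
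\[
\R_N^*\ge c\min\big\{\sigma T\sqrt\kappa,\ \zeta\sqrt{T/k},\ k\sqrt T\big\}.
\]
Take $k=\min\{\lfloor d/2\rfloor,\lceil\zeta^{2/3}\rceil\}$. If $\zeta\le1$, then $k=1$ and the first entry is the smallest. If $\zeta>1$, then $\min\{d/3,\zeta^{2/3}\}\le k\le2\zeta^{2/3}$. In both cases $\R_N^*\ge c\min\{\Psi,d\sqrt T\}$.

For the other summand, let $\rho_\omega$ be the point mass at $\Delta\omega$, where $\omega\in\{\pm1\}^d$ and $\Delta^2=\frac18\min\{1/(N\nu),d/T\}$. This point lies in the unit ball because $T\ge d^2$. Let each log consist of one batch of size $\nu$ on each coordinate, padded with zero arms. Flipping a sign gives divergence $2\Delta^2N\nu\le1/4$. Lemma~\ref{lem:cube} with $k=d$ yields $\R_N^*\ge c\min\{T\sqrt{d/(N\nu)},d\sqrt T\}$.
\end{proof}

\subsection{Estimating the Mean Task}

Let $\mathcal E_N^*$ be the minimax value of $\E\norm{\hhat-\wbar}^2$ under Assumptions~\ref{as:var} and~\ref{as:log}. The next result, proved in Appendix~\ref{app:est}, answers the question of \citet{CLP}.

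\begin{theorem}[Irreducible Estimation Error]\label{th:est}
Assume \eqref{eq:range} and $\sigma>0$. For every $N$, no estimator of $\wbar$ is unbiased on all instances, and
\[
\mathcal E_N^*\ge c\min\Big\{\kappa\sigma^2,\ \frac{\sigma\sqrt T}\nu,\ \frac d\nu,\ 1\Big\}.
\]
Conversely, $\limsup_{N\to\infty}\mathcal E_N^*\le C\min\{\kappa\sigma^2,\ \sigma\sqrt T/\nu,\ d\log(1+\kappa)/\nu,\ 1\}$.
\end{theorem}

The first entry is the misalignment of pooling, and the third is the variance term of averaging. Each is thus unavoidable in its own regime.

The theorem also explains why Algorithm~\ref{alg} transfers a matrix. Take $\nu=1$, $\kappa=T$ and $\sigma=d/T$. Every estimator then has worst-case mean square error at least $cd^2/T$. By Lemma~\ref{lem:cube}, a learner that knows only a bias of this accuracy has worst-case regret at least $cd\sqrt T$. So no guarantee expressed through $\Var_{\hhat}$ alone can improve on ITL here. Algorithm~\ref{alg} achieves $Cd^{2/3}\sqrt T$ for large $N$.

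\subsection{Logs Driven by Rewards Alone}

In Theorem~\ref{th:twins} the decision sets depend on the task. This dependence can be moved into the noise. Play all the first batches, and then pull the zero vector in a spare round. Let its reward be a uniform random sign times a number in $(0,1]$ that encodes the second arms, for which there are finitely many possibilities. This noise is conditionally $1$-sub-Gaussian. Hence, with sub-Gaussian noise, the lower bounds of Theorems~\ref{th:main} and~\ref{th:est} hold even if the logged arms are a known deterministic function of past rewards.

A polynomial gap to the Oracle remains when we require both Gaussian noise and a known logging rule. The proof is in Appendix~\ref{app:gauss}.

\begin{proposition}\label{prop:gauss}
Let $d=3$, let $T$ be a multiple of $3$, and let $0<\nu\le c_0T$ for a small absolute constant $c_0$. There are two Gaussian environments with variance $\sigma^2=\sqrt\nu\,T^{-3/2}$, and one deterministic rule that maps past rewards to arms, such that with i.i.d.\ standard Gaussian noise:
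\begin{itemize}
\item[{\rm(i)}] the logs have the same law in both environments;
\item[{\rm(ii)}] each log has $V_j\succeq c\nu I$ with probability at least $0.99$;
\item[{\rm(iii)}] on the decision set $\{\pm e_3\}$, for every $N$, every meta-learner has transfer regret at least $c\sqrt T$ in one of the environments.
\end{itemize}
The Oracle has regret at most $2\sigma T=2(\nu T)^{1/4}$ on all decision sets.
\end{proposition}

\section{Conclusions and Future Work}

We have determined what the logs of earlier tasks are worth in meta-learning around a common mean. The mean cannot be recovered, even from infinitely many logs that each cover every direction. The largest errors can, however, be confined to a subspace computed from the logs. Balancing the dimension of that subspace against the remaining error produces the rate $\sigma^{2/3}T^{7/6}\nu^{-1/3}$.

Several questions remain. A logarithmic gap persists in the term that vanishes with $N$ and in the ITL term. Our tuning uses a bound on the task variance, as does that of \citet{CLP}. Our minimax problem lets the decision sets of the new task differ from those in the logs, and the rate may be smaller when they are tied together. Finally, in the setting of Proposition~\ref{prop:gauss} we prove a separation from the Oracle but do not determine the minimax rate.

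\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{OFUL}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NIPS}, 2011.

\bibitem[Basu et~al.(2021)]{Basu}
S.~Basu, B.~Kveton, M.~Zaheer, and C.~Szepesv\'ari. No regrets for learning the prior in bandits. In \emph{NeurIPS}, 2021.

\bibitem[Cella et~al.(2020)]{CLP}
L.~Cella, A.~Lazaric, and M.~Pontil. Meta-learning with stochastic linear bandits. In \emph{ICML}, 2020. arXiv:2005.08531.

\bibitem[Chamberlain(2022)]{Chamberlain}
G.~Chamberlain. Feedback in panel data models. \emph{Journal of Econometrics}, 226, 2022.

\bibitem[Denevi et~al.(2019)]{Denevi}
G.~Denevi, C.~Ciliberto, R.~Grazzi, and M.~Pontil. Learning-to-learn stochastic gradient descent with biased regularization. In \emph{ICML}, 2019.

\bibitem[Deshpande et~al.(2018)]{Deshpande}
Y.~Deshpande, L.~Mackey, V.~Syrgkanis, and M.~Taddy. Accurate inference for adaptive linear models. In \emph{ICML}, 2018.

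\bibitem[Duong et~al.(2024)]{Duong}
T.~Duong, Z.~Wang, and C.~Zhang. Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits. In \emph{NeurIPS}, 2024.

\bibitem[Evgeniou and Pontil(2004)]{EP}
T.~Evgeniou and M.~Pontil. Regularized multi-task learning. In \emph{KDD}, 2004.

\bibitem[Gohberg and Krein(1970)]{GK}
I.~C. Gohberg and M.~G. Krein. \emph{Theory and Applications of Volterra Operators in Hilbert Space}. American Mathematical Society, 1970.

\bibitem[Han et~al.(2026)]{Han}
Z.~Han, R.~Lin, Z.~Ding, and J.~Zhang. Direction-aware offline-to-online learning in linear contextual bandits. arXiv:2604.24016, 2026.

\bibitem[Kowshik et~al.(2021)]{Kowshik}
S.~Kowshik, D.~Nagaraj, P.~Jain, and P.~Netrapalli. Streaming linear system identification with reverse experience replay. In \emph{NeurIPS}, 2021.

\bibitem[Kveton et~al.(2021)]{Kveton}
B.~Kveton, M.~Konobeev, M.~Zaheer, C.-W. Hsu, M.~Mladenov, C.~Boutilier, and C.~Szepesv\'ari. Meta-Thompson sampling. In \emph{ICML}, 2021.

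\bibitem[Lai and Wei(1982)]{LaiWei}
T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 10:154--166, 1982.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Lee(2025)]{Lee}
W.~Lee. Identification and estimation of dynamic random coefficient models. Preprint, 2025.

\bibitem[Lin et~al.(2023)]{Lin}
L.~Lin, M.~Ying, S.~Ghosh, K.~Khamaru, and C.-H. Zhang. Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532, 2023.

\bibitem[Nichol et~al.(2018)]{Nichol}
A.~Nichol, J.~Achiam, and J.~Schulman. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.

\bibitem[Nie et~al.(2018)]{Nie}
X.~Nie, X.~Tian, J.~Taylor, and J.~Zou. Why adaptively collected data have negative bias and how to correct for it. In \emph{AISTATS}, 2018.

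\bibitem[Oswald and Zhou(2015)]{OZ}
P.~Oswald and W.~Zhou. Convergence analysis for Kaczmarz-type methods in a Hilbert space framework. \emph{Linear Algebra and its Applications}, 478, 2015.

\bibitem[Peleg et~al.(2022)]{Peleg}
A.~Peleg, N.~Pearl, and R.~Meir. Metalearning linear bandits by prior update. In \emph{AISTATS}, 2022.

\bibitem[Simchowitz et~al.(2021)]{Simchowitz}
M.~Simchowitz, C.~Tosh, A.~Krishnamurthy, D.~Hsu, T.~Lykouris, M.~Dud\'ik, and R.~E. Schapire. Bayesian decision-making under misspecified priors with applications to meta-learning. In \emph{NeurIPS}, 2021.

\bibitem[Valko et~al.(2014)]{Valko}
M.~Valko, R.~Munos, B.~Kveton, and T.~Koc\'ak. Spectral bandits for smooth graph functions. In \emph{ICML}, 2014.

\end{thebibliography}

\clearpage
\begin{center}\textbf{\Large Supplemental Material}\end{center}
\appendix

\section{Proof of Lemma~\ref{lem:oful}}\label{app:oful}

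Let $S_t=\sum_{s\le t}x_s\eta_s$. Then $\what_t-w=U_t^{-1}(S_t+M(h-w))$, so
\[
\norm{\what_t-w}_{U_t}\le\norm{S_t}_{U_t^{-1}}+\norm{w-h}_M .
\]
Let $\gamma$ be the maximum of the left side over $0\le t\le T$. Lemma~\ref{lem:sn}, applied conditionally on the logs and $w$, gives $\E\gamma^2\le2(D+2+b)$. For every $x$,
\[
|x^\top(\what_{t-1}-w)|\le\gamma\norm x_{U_{t-1}^{-1}}\le\beta\norm x^2_{U_{t-1}^{-1}}+\frac{\gamma^2}{4\beta}.
\]
Apply this to any $x\in\D_t$, then use \eqref{eq:rule}, and then apply it to $x_t$:
\[
x^\top w\le x_t^\top\what_{t-1}+\beta\norm{x_t}^2_{U_{t-1}^{-1}}+\frac{\gamma^2}{4\beta}
\le x_t^\top w+2\beta\norm{x_t}^2_{U_{t-1}^{-1}}+\frac{\gamma^2}{2\beta}.
\]
Since $M\succeq I$, we have $\norm{x_t}^2_{U_{t-1}^{-1}}\le1$. As $u\le2\log(1+u)$ on $[0,1]$,
\[
\sum_t\norm{x_t}^2_{U_{t-1}^{-1}}\le2\sum_t\log\frac{\det U_t}{\det U_{t-1}}\le2D .
\]
Hence $\R(T,\rho)\le4\beta D+T(D+2+b)/\beta$, and the stated $\beta$ gives the result. \qed

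\section{Proof of Lemma~\ref{lem:cube}}\label{app:cube}

Take as decision set all vectors with entries $\pm1/\sqrt k$ in the $k$ given coordinates and zero elsewhere. In each round, a sign different from $\omega_i$ in the $i$-th of these coordinates adds $2\Delta\chi_i/\sqrt k$ to the regret.

Condition on the vector $\chi$ of the new task, which is independent of the logs. Flipping $\omega_i$ changes the mean reward of every arm by at most $2\Delta/\sqrt k$. By the chain rule, it changes the law of everything the meta-learner observes by at most $1/4+2T\Delta^2/k\le1/2$ in divergence. By Pinsker's inequality the total variation distance is at most $1/2$. For uniformly random $\omega$, each sign is therefore wrong with probability at least $1/4$ in each round. The average transfer regret is at least
\[
Tk\cdot\frac14\cdot\frac13\cdot\frac{2\Delta}{\sqrt k}=\frac{T\sqrt k\,\Delta}{6},
\]
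and some $\omega$ attains at least the average. \qed

\section{Proof of Theorem~\ref{th:est}}\label{app:est}

\emph{Lower bound.} In Theorem~\ref{th:twins}, the means of $\rho_\omega$ and $\rho_{-\omega}$ are at distance at least $2\sqrt k\,\Delta/3$. Any estimator has the same law in both instances. It is therefore biased in one of them, and has mean square error at least $k\Delta^2/9$ in one of them.

Take equality in \eqref{eq:Delta} and $k=\min\{\lfloor d/2\rfloor,\lceil\sigma\sqrt T\rceil\}$. If $\sigma\sqrt T\le1$, then $k=1$ and $\kappa\sigma^2\le\sigma^2T/\nu\le1/\nu$. Otherwise $\min\{d/3,\sigma\sqrt T\}\le k\le2\sigma\sqrt T$. In both cases the stated bound follows.

\emph{Upper bound.} The first entry comes from Theorem~\ref{th:pool}, and the last from $\hhat=0$. For the other two we construct estimates $\what_j$ of the tasks and let $\hhat$ be their average. Then
\[
\E\norm{\hhat-\wbar}^2\le\frac2N\sum_j\E\norm{\what_j-w_j}^2+\frac{2\sigma^2}N .
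\]
Let $S_j=\sum_tx_{j,t}\eta_{j,t}$. Per-task least squares has $\norm{\what_j-w_j}^2\le\norm{S_j}^2_{V_j^{-1}}/\nu$. Lemma~\ref{lem:sn} with $Q_0=\nu I$ bounds the expectation by $(2d\log(1+\kappa)+4)/\nu$. This gives the third entry.

For the second entry we use the mean-regularized estimator of \citet{EP}. Stack the $w_j$ and the $S_j$ into $\mathbf w,\mathbf S\in\mathbb R^{Nd}$, and let $\mathbf V=\diag(V_1,\dots,V_N)$. Let $P$ be the orthogonal projection onto the stacks whose $N$ blocks are equal. Put $\lambda=\sqrt T/\sigma$ and $A=\mathbf V+\lambda(I-P)$. The vector $\mathbf V\mathbf w+\mathbf S$ is observed, and we set $\widehat{\mathbf w}=A^{-1}(\mathbf V\mathbf w+\mathbf S)$. Then $\widehat{\mathbf w}-\mathbf w=A^{-1}(\mathbf S-\lambda(I-P)\mathbf w)$, so
\[
\sqrt\nu\,\norm{\widehat{\mathbf w}-\mathbf w}\le\norm{\widehat{\mathbf w}-\mathbf w}_A\le\norm{\mathbf S}_{A^{-1}}+\sqrt\lambda\,\norm{(I-P)\mathbf w}.
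\]
We have $\E\norm{(I-P)\mathbf w}^2\le N\sigma^2$. Apply Lemma~\ref{lem:sn} in $\mathbb R^{Nd}$ with $Q_0=\lambda(I-P)+\nu P$. Here $\mathbf V+Q_0\preceq2A$ and $Q_0^{-1}\preceq P/\nu+I/\lambda$. Since $P$ has rank $d$,
\[
\log\det(I+Q_0^{-1}\mathbf V)\le\log\det\big(I+\mathbf V^{1/2}P\mathbf V^{1/2}/\nu\big)+\frac{\tr\mathbf V}\lambda\le d\log(1+\kappa)+\frac{NT}\lambda .
\]
It follows that $\frac1N\E\norm{\widehat{\mathbf w}-\mathbf w}^2\le C\sigma\sqrt T/\nu+Cd\ell/(N\nu)$, as required. \qed

\section{Proof of Proposition~\ref{prop:gauss}}\label{app:gauss}

Let $\Delta^2=1/(8T)$ and $\xi\sim\mathcal N(0,\sigma^2)$. The task is $w=(\xi,0,\Delta)$ in environment $\omega=1$, and $w=(0,\xi,-\Delta)$ in environment $\omega=-1$. The log has three phases of $T/3$ rounds. Phase $i$ repeats the arm $u_i/\max\{\sqrt3,\norm{u_i}\}$, where
\[
u_1=(1,1,0),\qquad u_2=(1,-1,-\mu_1/\Delta),\qquad u_3=(1,1,-\mu_2/\Delta),
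\]
and $\mu_1,\mu_2$ are defined below.

\emph{(i)} We have $u_1^\top w=\xi$, so the first phase has the same law in both environments. Let $\mathcal N(\mu_1,v_1)$ be the law of $\xi$ given this phase. Then $\psi:=u_2^\top w=\omega(\xi-\mu_1)$ has conditional law $\mathcal N(0,v_1)$ for both signs, so the second phase also has the same law. Let $\mathcal N(\mu_2,v_2)$ be the law of $\psi$ given the first two phases. The quantities $\mu_1,v_1,\mu_2,v_2$ are the same functions of the rewards in both environments. Finally, $u_3^\top w=\xi-\omega\mu_2=\mu_1+\omega(\psi-\mu_2)$ has conditional law $\mathcal N(\mu_1,v_2)$ for both signs.

\emph{(ii)} Since $\sigma^2T\le1$, the variance $v_1=\sigma^2/(1+\sigma^2T/9)$ lies in $[0.9\sigma^2,\sigma^2]$. The variable $\mu_1$ is a centered Gaussian with variance $\sigma^4/(\sigma^2+9/T)$. Given a first phase with $|\mu_1|\le\Delta$, the variable $\mu_2$ is a centered Gaussian with variance $v_1^2/(v_1+9/T)$. Both variances are within absolute constant factors of $\sigma^4T=\nu/T^2$, which is at most $8c_0\Delta^2$. So for small enough $c_0$ and $c$, with probability at least $0.99$,
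\[
|\mu_1|\le\Delta,\qquad c\sqrt\nu/T\le|\mu_2|\le\Delta .
\]
On this event $V_j=(T/9)\,U^\top U$, where $U$ has rows $u_1,u_2,u_3$. We have $|\det U|=2|\mu_2|/\Delta$ and $s_1(U)\le3$, so $s_3(U)\ge2|\mu_2|/(9\Delta)$. Hence $\lambda_1(V_j)\ge cT\mu_2^2/\Delta^2\ge c\nu$.

\emph{(iii)} Apply Lemma~\ref{lem:cube} to the third coordinate, with $k=1$ and $\chi_1=1$. \qed

\end{document}
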